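# Transfer Learning in Structured Bandits: The Exact Price of an Unknown Source Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Problem-dependent results on transfer in bandits usually link source and target arm by arm, and let all source data arrive before play begins. We remove both assumptions. Rewards are nonparametric on $[0,1]$, the source and target means lie jointly in a known compact set, and an unknown adaptive policy may keep delivering source samples during the game.

We identify the smallest regret compatible with a given flow of source data as the value of a Graves–Lai program with constraints at every round. A learner that does not know the source policy cannot in general reach this value, and we determine the worst-case factor that it loses. With $B$ deliveries and an unknown horizon, the factor is exactly $\rho_B$, where $\rho_0=1$ and $\rho_{B+1}=\rho_Be^{1/\rho_B}$. With a known horizon, it is $1$ for $B=1$ and $1+\rho_{B-1}$ otherwise. With unlimited deliveries and $K$ arms, it is $(1+o(1))\ln K$. The lower bounds already hold for linear bandits with unbiased source data, and for unstructured bandits whose discrepancy is bounded in a norm. For arm-by-arm links the factor is always $1$.

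## 1. Introduction

A bandit learner often has access to observations that someone else collected, on a related problem and by a rule that was never disclosed. Prevost, Mathieu, Radji and Maillard (2026) showed that such data can reduce the leading constant of the regret. Their algorithm needs neither the source policy nor the horizon. This suggests a general principle: a single learner should be able to extract the full first-order value of source data, whatever policy produces them.

We test this principle beyond two assumptions of their model. The first is that each source arm is informative only about its own target arm. If two fields differ by an unknown common level of fertility, then trying one treatment in both fields helps to interpret the source data on all the others. Arms are also coupled in linear models, and when the discrepancy is bounded in a general norm. The second assumption is that the source has stopped. A neighbouring farm or hospital usually continues to experiment, and releases results at times of its own choosing.

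The principle fails, for the following reason. At round $t$, a consistent learner must hold about $\ln t$ units of evidence against every alternative in which another arm is best. Without source data this requirement is homogeneous in $\ln t$. The cheapest exploration for a later round is then a multiple of the cheapest exploration now, so no early pull is wasted. Source data destroy this homogeneity. Pulls that repair the present shortfall of evidence may be useless for the next one, which depends on what the source does next. Exploration becomes an online covering problem.

**Our contributions.** Define
$$\rho_0=1,\qquad \rho_{B+1}=\rho_B\,e^{1/\rho_B}.$$
Thus $\rho_1=e$, $\rho_2\approx3.93$, $\rho_3\approx5.07$, and $\rho_B=B+\frac12\ln B+O(1)$.

1. **Lower bound.** For any compact link between the means and any adaptive source, a consistent learner has regret at least $\mathbb E[V_T]-o(\ln T)$ at regular instances. Here $V_T$ is the value of an explicit program (Theorem 1). A learner that is told the source's schedule attains it (Proposition 5).

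2. **Exact price.** Without this knowledge, the best multiple of $\mathbb E[V_T]$ that can be guaranteed over all links is as follows (Theorems 2 and 4).

| Source | Horizon known | Horizon unknown |
|---|---|---|
| One delivery, before the game | $1$ | $e$ |
| $B\ge2$ deliveries | $1+\rho_{B-1}$ | $\rho_B$ |
| Unlimited deliveries, $K$ arms | $(1+o(1))\ln K$ | $(1+o(1))\ln K$ |

3. **Algorithm.** One anytime learner attains $\rho_B$ for all $B$ at once. For offline data and a known horizon, we obtain an instance-optimal learner for every link and every adaptive source policy.

4. **Where the price appears.** It already exceeds $1.17$ for three arms and a common offset (Proposition 3). It equals $1$ for all arm-by-arm links (Theorem 6).

**Outline.** Section 2 reviews earlier work and Section 3 defines the model. Sections 4, 5 and 6 give the lower bounds, the algorithm and the upper bounds. Section 7 treats arm-by-arm links, and Section 8 concludes. All proofs are in the appendices.

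## 2. Related work and context

The table below places our setting among its nearest neighbours.

| Work | Link | Source data | Type of bound |
|---|---|---|---|
| Graves and Lai (1997); Dong and Ma (2023) | General structure | None | Exact constant |
| Gur and Momeni (2022) | Arm by arm | Unknown arrival process | Rate |
| Chandak et al. (2026) | Linear | Offline, fixed design | Rate |
| Prevost et al. (2026) | Arm by arm | Offline, adaptive | Exact if counts concentrate |
| This paper | Any compact set | Ongoing, adaptive | Exact constant and exact price |

**Structured bandits.** Graves and Lai (1997) extended the bound of Lai and Robbins (1985) to coupled arms. Under regularity conditions it is attained, also by anytime learners (Degenne et al., 2020). Our algorithm takes its estimate, plan, test and fall-back pattern from Lattimore and Szepesvári (2017) and Dong and Ma (2023).

**Bandits with offline data.** Cheung and Lyu (2024) study offline data with a known bias bound for each arm, and Prevost et al. (2025) find the exact Gaussian constant. Sentenac et al. (2025) study how the horizon affects the use of offline data. Chandak et al. (2026) obtain rates for linear bandits.

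**Online covering and bidding.** Online fractional covering has a competitive ratio logarithmic in the number of variables (Alon et al., 2009; Buchbinder and Naor, 2009; Gupta and Nagarajan, 2014). We borrow the multiplicative update and the harmonic adversary from this literature, and add the uniform share of Herbster and Warmuth (1998). For online bidding, a randomly shifted geometric grid achieves the ratio $e$, which Chrobak et al. (2006) proved optimal. This underlies our case $B=1$. For larger $B$ we solve a repeated bidding problem in which each delivery can void all earlier bids. Our lower bound for it uses the classical iteration for delay differential inequalities (Győri and Ladas, 1991). We have not seen the sequence $\rho_B$ elsewhere.

**Closest related work.** Prevost et al. (2026) is our starting point. It treats arm-by-arm links with one delivery, and its bounds match when the source counts concentrate, apart from a boundary case. Gur and Momeni (2022) let auxiliary observations of individual arms arrive at unknown times. They show that optimal rates are possible without knowing the arrival process.

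**Gap with the literature.** In both works, ignorance of the source turns out to be harmless. We show that this depends on the arms being uncoupled, and we compute the worst-case loss when they are coupled.

## 3. Problem formulation

### 3.1 Classical setting

There are $K\ge2$ target arms. Arm $a$ has a law $\nu_a$ on $[0,1]$, a mean $\mu_a$, and a gap $\Delta_a=\max_{b\le K}\mu_b-\mu_a$. Let $N(t)\in\mathbb N^K$ count the pulls in the first $t$ rounds. The regret is $R_T=\mathbb E[\Delta\cdot N(T)]$. Learners may be randomized. A *horizon-aware* learner may use $T$, and an *anytime* learner may not.

For a law $\nu$ on $[0,1]$ and $\theta\in(0,1)$, set
$$d(\nu,\theta)=\inf\{\mathrm{KL}(\nu,\tilde\nu):\ \tilde\nu\text{ is a law on }[0,1]\text{ with mean }\theta\}.$$
The usual $\mathcal K_{\inf}(\nu,\theta)$ equals $d(\nu,\theta)$ when $\theta$ exceeds the mean of $\nu$, and is zero otherwise. For a Bernoulli law with mean $p$, $d$ is the binary divergence $\mathrm{kl}(p,\theta)$. Vector inequalities, $\wedge$ and $\vee$ are coordinatewise, and $\mathbf 1$ is the all-ones vector.

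### 3.2 Transfer learning setting

We add source arms $K+1,\dots,J$, which may belong to several sources. The learner knows a compact **structure** $\Theta\subset[\kappa,1-\kappa]^J$, with $\kappa>0$. An **instance** is any $J$-tuple $\nu$ of laws on $[0,1]$ whose mean vector $\mu$ lies in $\Theta$. The successive samples of each arm are i.i.d. and independent of those of the other arms. We write $\hat\nu_{j,s}$ for the empirical law of the first $s$ samples of arm $j$.

In the following examples $J=2K$, and $\Theta$ consists of the target–source pairs $(\theta,\theta')$ in the cube that satisfy the stated condition.

- *Arm by arm:* $|\theta_a-\theta'_a|\le L_a$ for every $a$.
- *Common offset:* $\theta'_a-\theta_a$ does not depend on $a$.
- *Norm:* $\|\theta-\theta'\|\le1$ for a given norm.
- *Linear:* $\theta=\theta'$ lies in a given subspace.

**Source data.** Before each round $t$, a source policy $\pi'$ draws finitely many samples from the source arms and hands them to the learner. Which arm it samples next, and when it stops, may depend on $t$, on its earlier samples and on private randomness. It does not observe the learner. Let $N'(t)\in\mathbb N^{J-K}$ count the source samples available at round $t$.

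Round $1$ counts as a **delivery**, and so does each $t\ge2$ with $N'(t)\neq N'(t-1)$. For $1\le B\le\infty$, let $\mathcal S_B$ be the set of policies that make at most $B$ deliveries. Offline data correspond to $\mathcal S_1$.

**Consistency.** A learner is consistent on $\mathcal S_B$ if $\sup_{\pi'\in\mathcal S_B}R_T=o(T^\alpha)$ for every instance and every $\alpha>0$. The supremum allows the amount of source data to scale with $T$, as in Prevost et al. (2026).

## 4. Lower bounds

### 4.1 Instance-dependent lower bound

Consider an instance with a unique optimal target arm, labelled $1$. Its confusing alternatives form the compact set
$$\Lambda=\Big\{\lambda\in\Theta:\ \lambda_1=\mu_1,\ \max_{2\le a\le K}\lambda_a\ge\mu_1\Big\}.$$
For target counts $x\in\mathbb R_+^K$ and source counts $w\in\mathbb R_+^{J-K}$, define
$$I_\lambda(x,w)=\sum_{a\le K}x_a\,d(\nu_a,\lambda_a)+\sum_{j>K}w_j\,d(\nu_j,\lambda_j),\qquad F(x,w)=\min_{\lambda\in\Lambda}I_\lambda(x,w).$$
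A minimum over the empty set is $+\infty$. Our benchmark is the random variable
$$V_T=\min\big\{\Delta\cdot x:\ x\in\mathbb R_+^K,\ \ F(x,N'(t))\ge\ln t\ \text{ for all }t\le T\big\}.$$
With $g=2\min_{2\le a\le K}\Delta_a^2$, Pinsker's inequality gives
$$F(x+s\mathbf 1,w)\ge F(x,w)+gs\quad(s\ge0),\qquad\text{hence}\qquad V_T\le \frac{K\ln T}{g}.\tag{1}$$

Call $\lambda\in\Lambda$ *strict* if $\max_{a\le K}\lambda_a>\mu_1$. Call it *approachable* if it is a limit of strict points of $\Lambda$ that agree with $\mu$ on every coordinate where $\lambda$ does. The instance is **regular** if all points of $\Lambda$ are approachable.

**Theorem 1.** *Let a learner, possibly horizon-aware, be consistent on $\mathcal S_B$. At every regular instance, uniformly over $\pi'\in\mathcal S_B$,*
$$R_T\ge\mathbb E[V_T]-o(\ln T).$$

**On regularity.** For convex $\Theta$, regularity excludes only exact ties. It suffices that
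$$\max\{\lambda_a:\lambda\in\Theta,\ \lambda_j=\mu_j\text{ for }j\in S\}\neq\mu_1$$
for every $2\le a\le K$ and every set of arms $S\ni1$. Indeed, a non-strict $\lambda$ can then be moved along the segment towards a maximizer.

### 4.2 The price of an unknown policy

A learner is **$r$-competitive on $\mathcal S_B$** if it is consistent on $\mathcal S_B$ and, at every instance with a unique optimal arm,
$$R_T\le r\,\mathbb E[V_T]+o(\ln T)\qquad\text{uniformly over }\pi'\in\mathcal S_B.$$

**Theorem 2.** *In each statement below, the structure can be chosen linear, and it can also be chosen to be a norm structure.*

*(i) For $1\le B<\infty$ and $r<\rho_B$, there is a structure in which no anytime learner is $r$-competitive on $\mathcal S_B$.*

*(ii) For $2\le B<\infty$ and $r<1+\rho_{B-1}$, there is a structure in which no horizon-aware learner is $r$-competitive on $\mathcal S_B$.*

*(iii) For all large $K$ and $r=(1-3/\ln\ln K)\ln K$, there is a structure with $K$ target arms in which no horizon-aware learner is $r$-competitive on $\mathcal S_\infty$.*

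Each proof uses one Bernoulli instance and deterministic source schedules. The loss therefore persists for consistent learners designed with that very instance in mind. The constructions use many arms, but a loss already occurs with three.

**Proposition 3.** *In the common-offset structure with $K=3$ and $\kappa=0.1$, no horizon-aware learner is $1.17$-competitive on $\mathcal S_2$.*

## 5. Algorithm Plan-and-Test

The algorithm has two parts. A planner decides how much to explore each arm. A test then keeps the learner consistent, whatever the planner does.

### 5.1 The test

Epoch $k\ge1$ consists of the rounds $t_k\le t<t_{k+1}$, where $t_k=\lceil e^{k-1}\rceil$. Round $T$ lies in epoch $n=\lfloor\ln T\rfloor+1$. Put
$$w_k=N'(t_k),\qquad C_k=\lceil k\ln(k+1)\rceil,\qquad \mathrm{Alt}(a)=\Big\{\lambda\in\Theta:\max_{b\le K,\,b\ne a}\lambda_b\ge\lambda_a\Big\}.$$

> **Plan-and-Test, epoch $k$.** Unfinished steps are dropped when the epoch ends.
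>
> 1. Pull each target arm until it has at least $\sqrt k$ samples. Let $\hat\nu_j$ be the empirical laws, using the source samples available at round $t_k$. Let $\hat a$ be the empirically best target arm. Set $\hat\Delta_{\hat a}=0$, and $\hat\Delta_a=\max\{\hat\mu_{\hat a}-\hat\mu_a,1/k\}$ for $a\ne\hat a$.
> 2. Let $y(x,w)$ be the vector $(x,w)\wedge C_k$ with coordinate $\hat a$ replaced by $C_k$. Define
> $$\hat F_k(x,w)=\min_{\lambda\in\mathrm{Alt}(\hat a)}\sum_{j\le J}y_j(x,w)\,d(\hat\nu_j,\lambda_j).$$
> Obtain a request $x^k\in[0,C_k]^K$ from the planner.
> 3. Set $s=\lceil y(x^k,w_k)\rceil$. Pull each target arm $a$ until it has at least $s_a$ samples.
> 4. If $\min_{\lambda\in\mathrm{Alt}(\hat a)}\sum_js_j\,d(\hat\nu_{j,s_j},\lambda_j)\ge k+\sqrt k$, play $\hat a$ for the rest of the epoch. Otherwise run a fresh copy of UCB1 for the rest of the epoch.

Terms for arms without samples are zero. We call $x$ **adequate** at epoch $k$ if $\hat F_k(x,w_k)\ge k+k^{0.95}$.

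### 5.2 The planners

All optimizations below range over $z\in[0,C_k]^K$. This loses nothing, since $\hat F_k$ truncates at $C_k$. An infeasible program returns $z=0$.

**Myopic planner.** Request an adequate $z$ that minimizes $\hat\Delta\cdot z$. Call its cost $\hat W_k$.

**Bidding planner.** Draw $U$ uniformly from $[0,1]$, once. *Period* $1$ starts at epoch $1$, and a new period starts whenever $w_k\ne w_{k-1}$. Period $i$ uses the grid
$$\Gamma_i=\big\{e^{(j+U)/\rho_{i-1}}:j\in\mathbb Z\big\}.$$
The planner keeps a state $x$, initially $0$. Put $\hat v_k=\max\{1,\hat W_1,\dots,\hat W_k\}$. If $x$ is not adequate at epoch $k$, the planner updates it as follows.

1. Let $b$ be the smallest point of the current grid with $b\ge\hat v_k$. If $b$ was already bid in this period, replace it by the next grid point.
2. *Bid* $b$: choose $z$ maximizing $\hat F_k(z,w_k)$ subject to $\hat\Delta\cdot z\le b$, and set $x\leftarrow x\vee z$.

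It then requests $x$. The grid becomes finer with each period, so the planner buys less in advance after each interruption.

**Look-ahead purchase.** Suppose that at epoch $k$ the planner knows $n$ and $w_k,\dots,w_n$. It can then minimize $\hat\Delta\cdot z$ subject to
$$\hat F_k(z,w_{k'})\ge k'+2n^{0.95}\qquad\text{for all }k\le k'\le n,$$
and request this $z$ from then on. The *horizon-aware bidding planner* is given $T$ and $B$. It bids until it reaches an epoch $k\ge n/\sqrt{\ln n}$ of period $B$. No further delivery can occur, so it switches to the look-ahead purchase.

**Multiplicative planner.** Let $\alpha=1/(2+\ln K)$. The state $x$ is initially $\mathbf 1$. While $x$ is not adequate, take $\lambda$ attaining $\hat F_k(x,w_k)$ and perform the step
$$q_a=\frac{x_a\,d(\hat\nu_a,\lambda_a)}{\sum_{b\le K,\,b\ne\hat a}x_b\,d(\hat\nu_b,\lambda_b)},\qquad x_a\leftarrow x_a+\frac{q_a+\alpha/K}{\hat\Delta_a}\qquad(a\ne\hat a).$$
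Leave the loop if $q$ is undefined, or if the step would take a coordinate above $C_k$. Then request $x$.

## 6. Regret upper bound

**Theorem 4.** *For every structure, Plan-and-Test has the following guarantees.*

*(i) With the bidding planner, it is anytime and $\rho_B$-competitive on $\mathcal S_B$, for every finite $B$.*

*(ii) With the horizon-aware bidding planner, it is $1$-competitive on $\mathcal S_1$, and $(1+\rho_{B-1})$-competitive on $\mathcal S_B$ for $2\le B<\infty$.*

*(iii) With the multiplicative planner, it is anytime and $r_K$-competitive on $\mathcal S_\infty$, where*
$$r_K=\frac{1+\alpha}{1-\alpha}\ln\frac{10K}{\alpha^2}=\ln K+2\ln\ln K+O(1).$$

**Comparison with the lower bound.** Theorems 1, 2 and 4 together prove the table in Section 1. The upper bounds hold for adaptive sources, while Theorem 2 uses deterministic ones. Adaptivity of the source thus adds nothing to the worst-case price. The next result shows that the price vanishes when the schedule is announced.

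**Proposition 5.** *Suppose the learner is told $T$ and a deterministic schedule $N'(\cdot)$. Suppose also that every source arm used by the schedule has at least $\sqrt{1+\ln T}$ samples at round $1$. Then some consistent learner satisfies $R_T\le V_T+o(\ln T)$ at every instance with a unique optimal arm, uniformly over such schedules.*

For large $T$, all schedules in the proofs of Theorem 2 and Proposition 3 meet this condition.

## 7. Arm-by-arm links

A structure is **separable** if it is a product $\prod_{a\le K}\Theta_a$, where block $a$ contains target arm $a$ and some of the source arms.

**Theorem 6.** *For a separable structure, Plan-and-Test with the myopic planner is anytime and $1$-competitive on $\mathcal S_\infty$.*

For example, take sources indexed by $i$, with $|\mu_a-\mu^{(i)}_a|\le L_a^{(i)}$. Then
$$V_T=\sum_{a=2}^K\frac{\Delta_a}{\mathcal K_{\inf}(\nu_a,\mu_1)}\ \max_{t\le T}\Big(\ln t-\sum_iN_a^{(i)}(t)\,\mathcal K_{\inf}\big(\nu_a^{(i)},\mu_1-L_a^{(i)}\big)\Big)_+.$$
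The instance is regular if $\mu_1<1-\kappa$ and $\mu_a^{(i)}+L_a^{(i)}\ne\mu_1$ for all $a\ge2$ and all $i$. For offline data, $\mathbb E[V_T]$ is the leading term of the upper bound of Prevost et al. (2026). Theorem 1 therefore shows that their algorithm is optimal at these instances, with no concentration assumption on the source counts.

## 8. Conclusion

When arms are coupled, no learner can in general be instance-optimal against all source policies. The loss is that of an online covering problem, and we have computed its worst case in terms of the number of deliveries and, to first order, the number of arms.

Several questions remain. Our lower bounds are worst cases over structures, and we do not know the exact price for a given one, such as the common offset. Our results are first-order asymptotics, and the planners need optimization over $\Theta$, which may be expensive. Finally, a source that observes the learner would make the benchmark depend on the learner's own actions, and would call for a different notion of optimality.

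## Appendix A. Useful lemmas

We use four published facts. Here $\nu$ is a law on $[0,1]$, with mean $\mu$ and empirical laws $\hat\nu_s$.

- **Duality** (Honda and Takemura, 2010). For $\theta\in(0,1)$, $\mathcal K_{\inf}(\nu,\theta)=\max_{0\le\beta\le1/(1-\theta)}\mathbb E_\nu\ln(1-\beta(X-\theta))$.
- **Deviation** (Garivier et al., 2022). For $\mu\in(0,1)$, $\mathbb P(s\,\mathcal K_{\inf}(\hat\nu_s,\mu)>u)\le e(2s+1)e^{-u}$.
- **DKW inequality** (Massart, 1990). The distribution functions of $\hat\nu_s$ and $\nu$ differ somewhere by more than $\delta$ with probability at most $2e^{-2s\delta^2}$.
- **UCB1** (Auer et al., 2002). Over $s$ rounds, its regret is at most $\sum_{a:\Delta_a>0}(8\ln s/\Delta_a+5\Delta_a)$.

**Lemma 7.** *Let $\theta\in[\kappa,1-\kappa]$.*

*(a) We have $2(\theta-\mu)^2\le d(\nu,\theta)\le1/\kappa$, and $d(\nu,\cdot)$ is continuous on $(0,1)$.*

*(b) If the distribution functions of $\nu$ and $\tilde\nu$ differ by at most $\delta\le1$, then $|d(\nu,\theta)-d(\tilde\nu,\theta)|\le2\sqrt\delta/\kappa$.*

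*(c) If $\mu\in[\kappa,1-\kappa]$, then $\mathbb E\exp(s\,d(\hat\nu_s,\mu))\le1+2e(2s+1)s/\kappa$.*

*Proof.* The divergence $d$ is the larger of $\mathcal K_{\inf}$ and its reflection under $X\mapsto1-X$. Hence
$$d(\nu,\theta)=\max_{-1/(1-\theta)\le\beta\le1/\theta}\mathbb E_\nu\ln(1+\beta(X-\theta)).$$
Since $|\beta|\le1/\kappa$, this gives the upper bound in (a). The lower bound is Pinsker's inequality. Continuity holds because $d(\nu,\cdot)$ is finite and convex.

For (b), take the optimal $\beta$ for $\nu$ and put $\xi=\sqrt\delta$. The function $x\mapsto\ln(1+(1-\xi)\beta(x-\theta))$ is $1/(\kappa\xi)$-Lipschitz. By concavity it is at least $(1-\xi)\ln(1+\beta(x-\theta))$. Therefore
$$d(\tilde\nu,\theta)\ge(1-\xi)\,d(\nu,\theta)-\delta/(\kappa\xi)\ge d(\nu,\theta)-2\xi/\kappa.$$
Exchanging the two laws gives (b).

For (c), the variable $Y=s\,d(\hat\nu_s,\mu)$ lies in $[0,s/\kappa]$ and satisfies $\mathbb P(Y>u)\le2e(2s+1)e^{-u}$. Insert this in $\mathbb Ee^Y=1+\int_0^{s/\kappa}e^u\,\mathbb P(Y>u)\,du$. ∎

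The next lemma reduces the alternatives to a finite set, uniformly over all sample counts.

**Lemma 8.** *Let arm $1$ be uniquely optimal and let $\eta\in(0,1)$. There are a finite set $\Lambda_0\subset\Lambda$ and $M<\infty$ with the following property. If $s>0$ and $y\in\mathbb R_+^J$ satisfy $y_1\ge Ms$ and $\min_{\lambda\in\Lambda_0}I_\lambda(y)\ge s$, then*
$$I_\theta(y\wedge Ms)\ge(1-\eta)s\qquad\text{for all }\theta\in\mathrm{Alt}(1).$$

*Proof.* By Lemma 7(a), each $\lambda\in\mathrm{Alt}(1)$ has a neighbourhood on which $d(\nu_j,\theta_j)\ge(1-\eta)d(\nu_j,\lambda_j)$ for all $j$. Take a finite subcover, and let $\Lambda_0$ consist of its centres with $\lambda_1=\mu_1$. Choose $M$ so that $M\,d(\nu_j,\lambda_j)\ge1$ whenever $\lambda$ is a centre and $\lambda_j\ne\mu_j$.

It suffices to show that $I_\lambda(y\wedge Ms)\ge s$ at each centre. This is clear if some $j$ with $\lambda_j\ne\mu_j$ has $y_j\ge Ms$. Otherwise $\lambda_1=\mu_1$, so $\lambda\in\Lambda_0$ and $I_\lambda(y\wedge Ms)=I_\lambda(y)\ge s$. ∎

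## Appendix B. Proof of Theorem 4

Except in the consistency claim of Lemma 10, arm $1$ is uniquely optimal. All $o(\cdot)$ and $O(\cdot)$ terms are deterministic and uniform over source policies.

Let $G_k$ be the event that, for all $j$ and all $s\ge\sqrt k$, the distribution functions of $\hat\nu_{j,s}$ and $\nu_j$ differ by at most $k^{-1/5}$. Put $k_0=\lceil n^{1/4}\rceil$, $k_1=\lceil n^{1/3}\rceil$ and $G=\bigcap_{k\ge k_0}G_k$. The DKW inequality gives $\mathbb P(G_k^c)=O(k^{2/5}e^{-2k^{1/10}})$, so $\mathbb P(G^c)=o(n^{-2})$.

Let $F_k$ be defined like $\hat F_k$, with $\hat a=1$ and the true laws. It is nondecreasing in $k$, $x$ and $w$. Put
$$W_k=\min\{\Delta\cdot x:F(x,w_k)\ge k-1\}.$$
Then $W_k\le Kk/g$. Also $W_k\le V_T$ for $k\le n$, because $\ln t_k\ge k-1$.

Say that $w$ is *covered* at epoch $k$ if each source arm $j$ has at least $\min\{w_j,\sqrt k\}$ samples at round $t_k$. The current count vector $w_k$ is always covered.

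**Lemma 9.** *Let $\eta\in(0,1)$. For all large $k$, on $G_k$, we have $\hat a=1$ and $(1+\eta)^{-1}\le\hat\Delta_a/\Delta_a\le1+\eta$ for $2\le a\le K$. Moreover:*

*(a) $F_k(x,w)-k^{0.92}\le\hat F_k(x,w)\le F_k(x,w)+k^{0.92}$ for all $x$ and all covered $w$.*

*(b) $(1-\eta)\min\{F(x,w),\,k(\ln k)^{2/3}\}\le F_k(x,w)\le F(x,w)$ for all $x,w$.*

*(c) An adequate request passes the test.*

*(d) If $F(x,w_k)\ge k-1$, then $x+\eta k\mathbf 1$ is adequate. If $x$ is adequate, then $F(x,w_k)\ge k$. Finally, $|\hat W_k-W_k|\le\eta k$.*

(See B.1.) By (a) and monotonicity, on $G$, if $k_0\le k\le k'\le n$ and $w_{k'}$ is covered at epoch $k$, then
$$\hat F_{k'}(x,w_{k'})\ge\hat F_k(x,w_{k'})-2n^{0.92}.\tag{2}$$

**Lemma 10.** *With any planner, Plan-and-Test is consistent on $\mathcal S_\infty$. Suppose that, on $G$, the requests of epochs $k_1,\dots,n$ are adequate. Then, with $\bar x=x^1\vee\dots\vee x^n$,*
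$$R_T\le\mathbb E[\mathbb 1_G\,\Delta\cdot\bar x]+o(n).$$

(See B.2.)

**Lemma 11.** *Suppose a look-ahead purchase is made at an epoch $k\ge n/\sqrt{\ln n}$ at which $w_k,\dots,w_n$ are covered. On $G$, its result $z$ is adequate at epochs $k,\dots,n$, and $\Delta\cdot z\le V_T+o(n)$.*

(See B.3.)

**Proof of Theorem 4(i).** Work on $G$. Every bid is at least $\hat W_k$, so by Lemma 9(d) all requests from epoch $k_0$ on are adequate.

Let $v_i$ be the maximum of $W_k$ over the epochs $k\le n$ of periods $1,\dots,i$, and let $v_0=0$. The periods and the $v_i$ depend only on the source, so they are independent of $U$. Since $\hat W_k\le KC_k$ always holds, Lemma 9(d) gives
$$\hat v_k=\max_{k'\le k}W_{k'}+o(n),\qquad \hat v_k\le KC_{k_0}+O(k).\tag{3}$$
Write $\gamma_i=e^{1/\rho_{i-1}}\le e$ for the ratio of the grid $\Gamma_i$. A bid at epoch $k$ is at most $e^2\hat v_k$. Fix $\varepsilon>0$.

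*Claim.* Suppose a bid $b\ge\varepsilon n/e$ is made at epoch $k$, and the state is found inadequate at a later epoch $k'\le n$ of the same period. Then $b\le W_{k'}+o(n)$.

To prove it, note that by (3), $k$ is at least a constant multiple of $n$. Hence $k(\ln k)^{2/3}/n\to\infty$. Suppose $b\ge W_{k'}+(K+1)\delta n$ for a fixed $\delta>0$, and let $z^*$ attain $W_{k'}$. Then $z^*+\delta n\mathbf 1$ is within budget at epoch $k$. As $w_k=w_{k'}$, inequality (1) and Lemma 9(a,b) show that the vector $z$ bought at epoch $k$ satisfies
$$\hat F_k(z,w_k)\ge k'+g\delta n-o(n).$$
By (2), $z$ is adequate at epoch $k'$. This contradiction proves the claim.

Call a bid *large* if it is at least $\varepsilon n$. Consider a large bid at an epoch $k$ of period $i$. Let $b_1$ and $b_2=\gamma_ib_1$ be the two smallest grid points that are at least $\hat v_k$.

- If the bid is $b_1$, then it is new in this period, and $b_1\le\gamma_i\hat v_k\le\gamma_iv_i+o(n)$.
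- If the bid is $b_2$, then $b_1$ was bid earlier, so the claim gives $b_2\le\gamma_iv_i+o(n)$. This bid is also new. Otherwise the claim and (3) would give $b_2\le\hat v_k+o(n)\le b_2/\gamma_i+o(n)$, which is impossible since $\gamma_i\ge\gamma_B>1$.

The large bids of period $i$ are therefore distinct points of $\Gamma_i$ in the interval $[v_{i-1}-o(n),\ \gamma_iv_i+o(n)]$. Averaged over $U$, the points of $\Gamma_i$ in an interval of $\mathbb R_+$ sum to $\rho_{i-1}$ times its length. Given the source, the expected sum of these bids is thus at most
$$\rho_{i-1}(\gamma_iv_i-v_{i-1})+o(n)=\rho_iv_i-\rho_{i-1}v_{i-1}+o(n).\tag{4}$$
There are at most $B$ periods, so (4) telescopes to at most $\rho_BV_T+o(n)$.

A large bid $b$ buys a vector with $\Delta\cdot z\le(1+o(1))b$. Every other bid buys a vector with $\Delta_az_a\le2\varepsilon n$ for all $a$; before epoch $k_0$ this holds because $z\le C_{k_0}$. The coordinatewise maximum of these other vectors costs at most $2K\varepsilon n$. Lemma 10 now gives
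$$R_T\le\rho_B\,\mathbb E[V_T]+2K\varepsilon n+o(n).$$
Since $\varepsilon$ is arbitrary, (i) follows. ∎

**Proof of Theorem 4(ii).** Bids in period $B$ occur only before epoch $n/\sqrt{\ln n}$, so by (3) none is large. By (4), the large bids of the earlier periods cost at most $\rho_{B-1}V_T+o(n)$ on average. There are no earlier periods if $B=1$. By Lemma 11, the look-ahead purchase, if it occurs, remains adequate and adds at most $V_T+o(n)$. We conclude as in (i). ∎

**Proof of Theorem 4(iii).** Work on $G$, and fix $\varepsilon\in(0,1)$ with $\alpha(1+\varepsilon)^2<1$. Let $x^*$ be adequate at all epochs $k_0,\dots,\bar k$. Let $v\ge\max\{\Delta\cdot x^*,C_{k_0}\}$ be an integer, and let $P$ be the number of steps made in these epochs. We claim that, for large $n$,
$$P\le v\,\frac{(1+\varepsilon)^2\ln(10K/\alpha^2)}{1-\alpha(1+\varepsilon)^2}.\tag{5}$$
We may assume $P>v$. In what follows, sums run over $2\le a\le K$.

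Whenever the state $x\le C_k$ is inadequate, the chosen $\lambda$ satisfies
$$\sum_ax_a^*\,d(\hat\nu_a,\lambda_a)>\sum_ax_a\,d(\hat\nu_a,\lambda_a),$$
because $x^*$ is adequate. Since $x>0$, it follows that $q$ is defined and that $\sum_aq_ax_a^*/x_a\ge1$.

A step raises $\Delta_ax_a$ by $q_a+\alpha/K$, up to a factor $1+\varepsilon$. After $v$ steps we thus have $\Delta_ax_a\ge\alpha v/(2K)$. At the end we have $\Delta_ax_a\le C_{k_0}+4P\le5P$. In each of the last $P-v$ steps, the relative increase of $x_a$ is at most $8K/(\alpha v)\le\varepsilon$. The potential $\sum_a\Delta_ax_a^*\ln x_a$ then rises by at least
$$\frac1{1+\varepsilon}\sum_a\frac{\Delta_ax_a^*\,q_a}{\hat\Delta_ax_a}\ge\frac1{(1+\varepsilon)^2}.$$
Its total rise over these steps is at most $v\ln(10KP/(\alpha v))$. With $p=P/v$, this gives
$$p\le(1+\varepsilon)^2\big[1+\ln(10K/\alpha)+\ln p\big].$$
The inequality $\ln p\le\alpha p-1+\ln(1/\alpha)$ yields (5).

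We apply (5) twice. First let $k_1\le\bar k\le n$ and $x^*=(2\bar k/g)\mathbf 1$, which is adequate by (1) and Lemma 9(d). The state at the end of epoch $\bar k$ is then $O(\bar k)=o(C_{\bar k})$. So the loop was not stopped by the cap, and the request is adequate.

Next let $\bar k=n$, let $x^*$ be an optimizer of $V_T$ plus $\varepsilon n\mathbf 1$, and let $v=\lceil V_T+K\varepsilon n\rceil$. The final state satisfies $\Delta\cdot\bar x\le KC_{k_0}+(1+\varepsilon)(1+\alpha)P$. Apply (5) and Lemma 10, and let $\varepsilon\to0$. ∎

### B.1 Proof of Lemma 9

The statements on $\hat a$ and $\hat\Delta$ follow from the definition of $G_k$. Let $0\le y\le C_k$ and $s\ge\min\{y,\sqrt k\}$. Then, uniformly in $\theta\in[\kappa,1-\kappa]$,
$$y\,|d(\hat\nu_{j,s},\theta)-d(\nu_j,\theta)|\le\frac{2C_kk^{-1/10}+\sqrt k}{\kappa}=o(k^{0.92}).$$
Indeed, Lemma 7(b) applies if $s\ge\sqrt k$. Otherwise $y<\sqrt k$ and Lemma 7(a) applies. Summing over $j$ proves (a). It also shows that the test statistic is at least $F_k(x^k,w_k)-k^{0.92}$, which with (a) proves (c).

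The upper bound in (b) holds because $\Lambda\subset\mathrm{Alt}(1)$ and arm $1$ contributes nothing on $\Lambda$. The lower bound is Lemma 8 with $s=\min\{F(x,w),k(\ln k)^{2/3}\}$, since $Ms\le C_k$ for large $k$.

The first two statements in (d) follow from (1), (a) and (b), the last applied with a smaller $\eta$. Together with $\hat\Delta_a/\Delta_a\to1$ and $W_k=O(k)$, they give $\hat W_k=W_k+o(k)$. ∎

### B.2 Proof of Lemma 10

We bound three contributions to the regret.

*A suboptimal leader passes the test.* In this case $\mu\in\mathrm{Alt}(\hat a)$. Hence $\sum_js_j\,d(\hat\nu_{j,s_j},\mu_j)\ge k+\sqrt k$ for some $s\in\{0,\dots,C_k\}^J$. For fixed $s$ the summands are independent. By Lemma 7(c), Markov's inequality and a union bound, this event has probability at most $(k+1)^{O(1)}e^{-k-\sqrt k}$. The epoch has at most $e^k$ rounds, so the sum over all epochs is $O(1)$.

*The test fails.* Given the past, UCB1 costs $O(k)$ in epoch $k$. The total is always $O(n^2)$. Under the adequacy assumption, Lemma 9(c) improves it to $O(k_1^2)+O(n^2)\,\mathbb P(G^c)=o(n)$.

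*Steps 1 and 3.* These steps only raise the count of an arm to a prescribed level. Their total number of pulls of that arm is at most the highest such level, which never exceeds $C_n$. On $G$, for $a\ge2$, it is at most $\bar x_a+C_{k_0}+\sqrt n+1$.

Thus $R_T=O(n^2)$ at every instance, which gives consistency. The refined bounds give the second statement. ∎

### B.3 Proof of Lemma 11

Let $x^*$ attain $V_T$, and fix $\varepsilon>0$. By (1), $F(x^*+\varepsilon n\mathbf 1,w_{k'})\ge k'-1+g\varepsilon n$ for all $k'\le n$. Since $k(\ln k)^{2/3}/n\to\infty$, Lemma 9(a,b) shows that this vector meets the look-ahead constraints for large $n$. Hence $\Delta\cdot z\le V_T+K\varepsilon n+o(n)$ for every $\varepsilon$. Adequacy follows from (2). ∎

## Appendix C. Proofs of Proposition 5 and Theorem 6

**Proof of Proposition 5.** Use the myopic planner before epoch $k^*=\lceil n/\sqrt{\ln n}\rceil$, and make the look-ahead purchase at $k^*$. The assumption on round $1$ makes all future counts covered. On $G$, the myopic requests are adequate from epoch $k_0$ on, and their maximum costs $O(k^*)=o(n)$. Lemmas 10 and 11 give the result. ∎

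**Proof of Theorem 6.** Let $\lambda\in\Lambda$ have $\lambda_a\ge\mu_1$, with $2\le a\le K$. Resetting every block other than $a$ to its true value keeps $\lambda$ in $\Lambda$ and does not increase $I_\lambda$. So $F(\cdot,w)$ is a minimum of nondecreasing functions of one coordinate each. The set $\{x:F(x,w_k)\ge k-1\}$ therefore has the form $\{x\ge\xi^k\}$.

It follows that $W_k=\Delta\cdot\xi^k$, and that an optimizer $x^*$ of $V_T$ dominates $\xi^k$ for all $k\le n$. On $G$, for $k\ge k_0$, Lemma 9(d) gives $x^k\ge\xi^k$ and $\Delta\cdot x^k\le\Delta\cdot\xi^k+o(k)$. Hence
$$x_a^k\le\xi_a^k+o(k)\le x_a^*+o(n)\qquad(2\le a\le K).$$
Earlier requests are at most $C_{k_0}$, and Lemma 10 completes the proof. ∎

## Appendix D. Proof of Theorem 1

We use the change of measure of Lai and Robbins (1985), in probability rather than in expectation.

**Lemma 12.** *Let the learner be consistent on $\mathcal S_B$, let $\lambda\in\Lambda$ be approachable, and let $\eta,\varepsilon\in(0,1)$. As $T\to\infty$, uniformly over $\pi'\in\mathcal S_B$ and $T^\varepsilon\le t\le T$,*
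$$\mathbb P\big(I_\lambda(N(t),N'(t))<(1-\eta)\ln t\big)\to0.$$

(See D.1.)

**Proof of Theorem 1.** Fix an integer $m\ge2$, and take $\Lambda_0$ from Lemma 8 with $\eta=1/m$. Put $\tau_i=\lceil T^{i/m}\rceil$ for $1\le i\le m$. By Lemma 12, with probability $1-o(1)$,
$$I_\lambda(N(T),N'(\tau_i))\ge(1-1/m)\ln\tau_i\qquad\text{for all }\lambda\in\Lambda_0\text{ and all }i.$$
The count of arm $1$ is irrelevant on $\Lambda$. On this event, Lemma 8 therefore gives
$$F(N(T),N'(\tau_i))\ge(1-1/m)^2\ln\tau_i\ge\frac{i-2}m\ln T.$$
Source counts are nondecreasing and $F\ge0$. Hence $F(N(T),N'(t))\ge\ln t-\frac3m\ln T$ for every $t\le T$. By (1),
$$V_T\le\Delta\cdot N(T)+\frac{3K\ln T}{mg}.$$
Off this event we use $V_T\le K\ln T/g$. Take expectations, and then let $m\to\infty$. ∎

### D.1 Proof of Lemma 12

Let $\delta>0$. By continuity, an approachable $\lambda$ admits a strict $\tilde\lambda$ with $d(\nu_j,\tilde\lambda_j)\le(1+\delta)d(\nu_j,\lambda_j)$ for all $j$. We may therefore assume that $\lambda$ is strict.

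Write $d_j=d(\nu_j,\lambda_j)$. Choose an instance $\tilde\nu$ with mean vector $\lambda$ and $\mathrm{KL}(\nu_j,\tilde\nu_j)\le(1+\eta/4)d_j$, taking $\tilde\nu_j=\nu_j$ when $d_j=0$. Let $\ell_j(s)$ be the log-likelihood ratio of $\nu_j$ to $\tilde\nu_j$ on the first $s$ samples of arm $j$. By the strong law of large numbers,
$$Z=\sum_j\sup_{s\ge0}\big(\ell_j(s)-(1+\eta/2)\,s\,d_j\big)$$
is almost surely finite under $\nu$. Its law depends on neither policy.

Both policies act on observed samples only. The log-likelihood ratio $\ell$ of the history up to round $t$ is thus the sum of the $\ell_j$ at the current counts. Let
$$E=\{N_1(t)\ge t/2,\ \ \ell\le(1-\eta/4)\ln t\}.$$
Arm $1$ is suboptimal under $\tilde\nu$, so consistency gives
$$\mathbb P_\nu(E)\le t^{1-\eta/4}\,\mathbb P_{\tilde\nu}(N_1(t)\ge t/2)\le t^{-\eta/4}\,T^{o(1)}\to0.$$
Consistency under $\nu$ gives $\mathbb P_\nu(N_1(t)<t/2)\to0$. Also $\mathbb P_\nu(Z>\frac\eta4\ln t)\to0$. Since $\ell\le(1+\eta/2)I_\lambda(N(t),N'(t))+Z$, the event in the lemma is contained in the union of these three events. ∎

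## Appendix E. Proofs of Theorem 2 and Proposition 3

We embed finite covering problems in bandit instances. Rows will be alternatives, and columns will be arms.

An instance **encodes** a nonnegative matrix $A$ if there are approachable points $\lambda^u\in\Lambda$ and vectors $f_u\in\mathbb R_+^{J-K}$, one for each row $u$, together with $w\in\mathbb R_+^{J-K}$ and $c>0$, such that:

- **(E1)** $I_\lambda(0,w)\ge1$ on $\Lambda$, with equality exactly at the points $\lambda^u$.
- **(E2)** $I_{\lambda^v}(0,f_u)=\mathbb 1\{u=v\}$.
- **(E3)** Call $(d(\nu_a,\lambda_a^u)/\Delta_a)_u$ the *yield* of a suboptimal target arm $a$. Every column of $cA$ is a yield, and every yield is dominated by a column of $cA$.

**Lemma 13.** *A nonnegative $m\times p$ matrix with no zero row is encoded by a Bernoulli instance of a linear structure with $K=1+m+p$. The same holds for a norm structure.*

(See E.1.)

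A **scenario** is a finite sequence of steps $(h^1,\sigma_1),\dots,(h^l,\sigma_l)$. The *heights* $0\le h^1\le\dots\le h^l$ are vectors indexed by rows, and the *levels* satisfy $0<\sigma_1<\dots<\sigma_l$. A *solution* is a nonzero vector $z^*\ge0$ with $Az^*+h^i>\sigma_i\mathbf 1$ for all $i$.

In this appendix, $n$ is a free integer tending to infinity. For $\tau>0$, a scenario defines times $T_0=0$ and $T_i=\lfloor e^{n(1+\tau\sigma_i)}\rfloor$, the horizon $T=T_l$, and the schedule
$$N'(t)=\Big\lceil n\Big(w+\tau\sum_uh_u^if_u\Big)\Big\rceil\qquad(T_{i-1}<t\le T_i).$$
After round $1$, deliveries occur only when the heights change.

**Lemma 14.** *Let an instance encode $A$. Fix finitely many scenarios, each with a solution $z^*$ and with at most $B-1$ changes of height. For small enough $\tau$:*

*(a) In each scenario, $V_T\le n\tau\|z^*\|_1/c$.*

*(b) A learner consistent on $\mathcal S_B$ induces, in each scenario, vectors $0\le z^1\le\dots\le z^l$ with*
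$$R_T=n\tau\|z^l\|_1/c,\qquad Az^i+h^i\ge(\sigma_i-o(1))\mathbf 1.$$

*(c) If the learner is anytime, or if all scenarios have the same last level, then $z^i$ depends only on $n$ and on the first $i$ steps.*

(See E.2.)

The last lemma is a lower bound for bidding with a sunk cost $s$. Put $\Psi(0)=e$, and $\Psi(s)=se^{1/s}$ for $s\ge1$.

**Lemma 15.** *Let $s\in\{0\}\cup[1,\infty)$, $r\ge1$ and $\beta>0$ satisfy $re^\beta<\Psi(s)$. The following holds for all large $M$. If $0\le p^0\le\dots\le p^M$ are finitely supported sequences with $\sum_{b\ge j}p_b^j\ge1$ for each $j$, then for some $j\le M$,*
$$s+\sum_{b\ge0}p_b^je^{b\beta}>re^{j\beta}.$$

(See E.3.)

To rule out a ratio $r$, it suffices to find $r'>r$ such that, for each large $n$, some scenario has $\|z^l\|_1\ge r'\|z^*\|_1$. Indeed, Lemma 14 then bounds $R_T-rV_T$ below by a positive multiple of $\ln T$.

**Proof of Theorem 2(i).** Choose $s_0=0$ and $1\le s_i<\Psi(s_{i-1})$ for $i=1,\dots,B$. By continuity of $\Psi$ on $[1,\infty)$, we can make $s_B$ arbitrarily close to $\rho_B$. Choose $\beta$, and then $M$, so that Lemma 15 applies to every pair $(s,r)=(s_{i-1},s_i)$. Fix $\varepsilon\in(0,1/4)$, put $H=(1+\rho_B)e^{BM\beta}$, and take an integer $q\ge H/\varepsilon$.

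*The matrix.* Columns are pairs $(b,\omega)$, where $0\le b\le BM$ and $\omega$ is a word of length $B$ on $q$ letters. Rows are pairs $(u,\xi)$, where $0\le u\le BM$ and $\xi$ is a word of length at most $B$. Set
$$A_{(u,\xi),(b,\omega)}=\varepsilon^ue^{-b\beta}\ \mathbb 1\{b\ge u\text{ and }\xi\text{ is a prefix of }\omega\}.$$
A row whose word has length $i-1$ belongs to *stage* $i$. Its height is $i-\varepsilon^u$ until it is *retired*, and $B+1$ afterwards.

*The scenarios.* A scenario is given by a word $\omega$ and integers $0=u_0\le\dots\le u_B$ with $u_i-u_{i-1}\le M$. Write $\omega_{<i}$ for the first $i-1$ letters of $\omega$. At the start of stage $i\le B$, retire all rows of earlier stages, and all rows of stage $i$ whose word is not $\omega_{<i}$. The stage then has one step for each $u=u_{i-1},\dots,u_i$, at level $i-2\varepsilon^{u+1}$. The heights change $B-1$ times.

Let $z^*$ put weight $e^{u_B\beta}$ on the column $(u_B,\omega)$. This is a solution. Indeed, at step $u$ of stage $i$:

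- retired rows and rows of later stages have height at least $i$;
- a row $(u',\omega_{<i})$ with $u'\le u$ has $Az^*+h=i$;
- such a row with $u'>u$ has height at least $i-\varepsilon^{u+1}$.

*The learner.* Given a vector $z$ from Lemma 14, define the *mass* of column $(b,\omega')$ as $z_{(b,\omega')}e^{-b\beta}/(1-4\varepsilon)$. Define the *spend* as $\|z\|_1/(1-4\varepsilon)$, so that a unit of mass costs $e^{b\beta}$. At step $u$ of stage $i$, the level exceeds the height of row $(u,\omega_{<i})$ by $\varepsilon^u(1-2\varepsilon)$. For large $n$, Lemma 14(b) therefore gives
$$\text{mass of the columns with }b\ge u\text{ and prefix }\omega_{<i}\ \ge\ \frac{1-3\varepsilon}{1-4\varepsilon}\ \ge\ 1+\varepsilon.\tag{6}$$

We build the scenario stage by stage, as Lemma 14(c) permits, so that the spend after stage $i$ is at least $s_ie^{u_i\beta}$. If the spend ever exceeds $H$, any completion of the scenario suffices. So assume it does not. The total mass is then at most $H$.

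Before a stage $i\ge2$, choose the letter $\omega_{i-1}$ so that the columns with prefix $\omega_{<i}$ carry mass at most $H/q\le\varepsilon$. Before stage $1$ there is no mass. By (6), at each step $u$ of stage $i$, the mass *added during this stage* to columns with $b\ge u$ is at least $1$.

Consider the continuation in which this stage runs up to $u_{i-1}+M$. Sum the added masses over words, shift their indices by $u_{i-1}$, and divide costs by $e^{u_{i-1}\beta}$. Lemma 15 with $(s,r)=(s_{i-1},s_i)$ gives a step $u_i$ at which the spend exceeds $s_ie^{u_i\beta}$. End the stage there.

Finally $\|z^l\|_1\ge(1-4\varepsilon)s_B\|z^*\|_1$. The factor can be made arbitrarily close to $\rho_B$, and Lemma 13 supplies the structure. ∎

**Proof of Theorem 2(ii).** Append one step to each scenario above. In it, retire all rows except $(u_B,\omega)$, and use the level $B+1-2\varepsilon^{BM+1}$. All scenarios now have the same last level and $B+1$ deliveries. The vector $z^*$ remains a solution, and (6) holds at the new step with $i=B+1$ and $u=u_B$.

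Choose the letter $\omega_B$ as before. The learner must then add mass at least $1$ to columns with $b\ge u_B$. Its final spend is at least $(s_B+1)e^{u_B\beta}$. This rules out every ratio below $1+\rho_B$ on $\mathcal S_{B+1}$. ∎

**Proof of Theorem 2(iii).** Columns are the words of length $D$ on $q$ letters. Rows are the pairs $(\xi,S)$, where $\xi$ is a word of length less than $D$ and $S$ is a nonempty set of letters. An entry is $1$ if the column starts with $\xi$ followed by a letter of $S$, and $0$ otherwise. Lemma 13 needs at most $2^{q+1}q^D$ target arms, and we can reach any larger number by adding zero columns.

A scenario selects nested rows $u_1,\dots,u_l$ as follows. Start with the empty word and all letters. After each step, delete one letter from $S$. When a single letter remains, append it to $\xi$ and restore all letters. Stop after $l=D(q-1)$ steps. Set
$$h^i=i\mathbf 1-e_{u_i},\qquad\sigma_i=i-\varepsilon,$$
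where $e_u$ denotes a unit vector. Unit weight on the one surviving word is a solution. All scenarios have the same last level.

By Lemma 14(b), the columns of row $u_i$ carry $z^i$-weight at least $1-2\varepsilon$ for large $n$. Delete the letter whose columns carry the most weight, which is at least $(1-2\varepsilon)/|S|$. The deleted sets of columns are disjoint, so
$$\|z^l\|_1\ge(1-2\varepsilon)\,D\sum_{j=2}^q\frac1j\ge(1-2\varepsilon)\,D(\ln q-1).$$
Given $K$, take $q=\lceil\sqrt{\ln K}\rceil$ and $D=\lfloor(\ln K-(q+1)\ln2)/\ln q\rfloor$. Then
$$D(\ln q-1)\ge\Big(1-\frac2{\ln\ln K}\Big)\ln K-O(\sqrt{\ln K}).$$
For large $K$ and small $\varepsilon$, this proves the claim. ∎

**Proof of Proposition 3.** Give both target and source the Bernoulli means $(0.6,0.4,0.4)$. Let $w=\mathbf 1/(2\,\mathrm{kl}(0.4,0.5))$.

An alternative with $\theta_2\ge\theta_1$ also has $\theta'_2\ge\theta'_1$. Its source evidence $I_\lambda(0,w)$ is then at least $1$, with equality only for $\theta'=(0.5,0.5,0.4)$. In that case $\theta=(0.6,0.6,0.5)$. This point is approachable, by raising $\theta_2$ and $\theta'_2$ together. Arm $3$ is symmetric. Taking $f_1$ and $f_2$ supported on source arms $2$ and $3$, we see that the instance encodes
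$$A=\begin{pmatrix}1&\phi\\\phi&1\end{pmatrix},\qquad\phi=\frac{\mathrm{kl}(0.4,0.5)}{\mathrm{kl}(0.4,0.6)}=0.248\ldots$$

Use two scenarios, both with $h^1=(4,5)$, $\sigma_1=5-\varepsilon$ and $\sigma_2=10-\varepsilon$. The first has $h^2=(10,10)$ and solution $(1,0)$. The second has $h^2=(10,10-1/\phi)$ and solution $(0,1/\phi)$.

Let $s$ be the first coordinate of $z^1$, which is common to both. Use row $1$ at step $1$ in the first scenario, and row $2$ at step $2$ in the second. Up to $O(\varepsilon)$, the two ratios $\|z^2\|_1/\|z^*\|_1$ are at least
$$s+\frac{1-s}\phi\qquad\text{and}\qquad1+\phi(1-\phi)s.$$
Their average with weights proportional to $\phi^2$ and $1$ equals $(1+\phi)/(1+\phi^2)>1.175$. ∎

### E.1 Proof of Lemma 13

Take $\kappa=1/10$. Besides arm $1$, with mean $1/2$, create a *rival* arm with mean $1/2-\gamma$ for each row $u$, and a *probe* arm with mean $1/4$ for each column $b$. Call this mean vector $\bar\mu$. All laws are Bernoulli, and the source is a copy of the target.

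Choose $c>0$ so small that each equation $4\,\mathrm{kl}(\frac14,\frac14+y_{ub})=cA_{ub}$ has a solution $y_{ub}\in[0,\frac1{16m}]$. Then choose $\gamma\in(0,\frac1{16}]$ so small that
$$\frac{\mathrm{kl}(\frac12-\gamma,\frac12)}\gamma\le c\min_u\max_bA_{ub},\qquad\mathrm{kl}(\tfrac12-\gamma,\tfrac12-\tfrac\gamma2)<\mathrm{kl}(\tfrac14,\tfrac7{16}).\tag{7}$$
Put $v_u=\gamma e_u+\sum_by_{ub}e_b$.

In both constructions, the target part of $\lambda^u$ is $\bar\mu+v_u$. Probe $b$ then has column $b$ of $cA$ as its yield. The yield of rival $u$ is supported on row $u$, and is dominated by a column thanks to (7). This proves (E3). In both constructions, $f_u$ is the restriction of $w$ to rival $u$, and (E2) can be read off from the definitions below.

*Linear structure.* Use the subspace spanned by $\bar\mu$ and the $v_u$, and let $\lambda^u=(\bar\mu+v_u,\bar\mu+v_u)$. Let $w$ equal $1/\mathrm{kl}(\frac12-\gamma,\frac12)$ on the rivals and $0$ elsewhere.

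A point of $\Lambda$ has $\theta=\theta'=\bar\mu+\sum_u\zeta_uv_u$. Some $\zeta_u$ is at least $1$, since otherwise all rivals and probes stay below $1/2$. Hence $I_\lambda(0,w)\ge1$, with equality exactly when $\zeta$ is a unit vector $e_u$. This is (E1). Replacing $v_u$ by $(1+\delta)v_u$ shows that $\lambda^u$ is approachable.

*Norm structure.* Let the unit ball be the convex hull of the vectors $\pm(v_u-\frac\gamma2e_u)$ for rivals $u$, and $\pm\frac1{16}e_a$ for all other arms $a$. These vectors span $\mathbb R^K$, so this defines a norm. Let $\lambda^u=(\bar\mu+v_u,\ \bar\mu+\frac\gamma2e_u)$ and $w=\mathbf 1/\mathrm{kl}(\frac12-\gamma,\frac12-\frac\gamma2)$.

Take $\lambda=(\theta,\theta')\in\Lambda$. If a probe has $\theta_b\ge\frac12$, then $\theta'_b\ge\frac7{16}$, and (7) gives $I_\lambda(0,w)>1$. If a rival has $\theta_u\ge\frac12$, then $\theta'_u\ge\frac12-\frac\gamma2$, so $I_\lambda(0,w)\ge1$. Equality forces $\theta'=\bar\mu+\frac\gamma2e_u$ and $\theta_u-\theta'_u=\frac\gamma2$. The only point of the ball whose $u$-th coordinate is $\frac\gamma2$ is $v_u-\frac\gamma2e_u$, so $\lambda=\lambda^u$. This is (E1). Adding $\delta e_u$ to both $\theta$ and $\theta'$ shows that $\lambda^u$ is approachable. ∎

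### E.2 Proof of Lemma 14

For (a), use (E3) to choose a target allocation $x$ with $\Delta\cdot x=\|z^*\|_1/c$ and $I_{\lambda^u}(x,0)=(Az^*)_u$ for all $u$. The function
$$\psi_i(\lambda)=I_\lambda\Big(x,\sum_uh_u^if_u\Big)$$
is continuous and nonnegative, and it exceeds $\sigma_i$ at every $\lambda^u$. By (E1), there is $\delta>0$ such that $I_\lambda(0,w)\ge1+\delta$ on the compact set $\{\lambda\in\Lambda:\psi_i(\lambda)\le\sigma_i\}$. If $\tau\sigma_i\le\delta$, then
$$I_\lambda(0,w)+\tau\psi_i(\lambda)\ge1+\tau\sigma_i\qquad\text{on all of }\Lambda.$$
One $\tau$ serves the finitely many steps and scenarios. Multiplying by $n$ shows that $n\tau x$ is feasible for $V_T$.

For (b), assign each suboptimal arm to a column of $cA$ that dominates its yield. Let $z_b^i$ be $c/(n\tau)$ times the expected regret incurred up to round $T_i$ on the arms assigned to column $b$. These vectors are nondecreasing in $i$, and $R_T=n\tau\|z^l\|_1/c$. Since $I_\lambda\ge0$, Lemma 12 also gives a bound in expectation. With (E1) to (E3), it reads
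$$n(1+\tau\sigma_i)-o(n)\le\mathbb E\,I_{\lambda^u}(N(T_i),N'(T_i))\le n\tau(Az^i)_u+n(1+\tau h_u^i)+O(1).$$
This proves (b).

For (c), the learner's input up to round $T_i$ is determined by the first $i$ steps and, if it is horizon-aware, by $T$. ∎

### E.3 Proof of Lemma 15

Suppose that $s+\sum_bp_b^je^{b\beta}\le re^{j\beta}$ for all $j\le M$. Put $R=re^\beta$, $\bar p_b=p_b^{b\wedge M}$ and $P_j=\sum_{b<j}\bar p_b$. Arrange the mass $\bar p$ by increasing price:
$$Q(t)=e^{b\beta}\quad\text{for }P_b\le t<P_{b+1},\qquad S(t)=s+\int_0^tQ.$$
For $j\le M$, the sequence $(p_b^{b\wedge j})_b$ is dominated by both $p^j$ and $\bar p$, and its total mass is at least $P_j+1$. The cheapest part of $\bar p$ with mass $P_j+1$ costs $\int_0^{P_j+1}Q$. Therefore $S(P_j+1)\le re^{j\beta}$. Taking $j=0$, and then $j=b+1$ for $t\in[P_b,P_{b+1})$, we get
$$S(1)\le r,\qquad S(t+1)\le R\,Q(t)\quad\text{for }0\le t<P_M.\tag{8}$$

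Since $Q$ is nondecreasing, $Q(t)\le2S(t+\frac12)$. So (8) implies
$$S(t+1)\le2R\,S(t+\tfrac12)\quad\text{for }0\le t<P_M.\tag{9}$$
Iterating (9) gives
$$e^{M\beta}\le Q(P_M)\le2S(P_M+\tfrac12)\le2r(2R)^{2P_M}.$$
Thus $P_M\to\infty$ as $M\to\infty$, uniformly over the sequences $p^j$.

Let $a_0=0$ and $a_{i+1}=e^{a_i}/R$. We claim that $S'\ge a_iS$ almost everywhere on $[0,P_M-i]$. This is clear for $i=0$. If it holds for $i$, then $S(t+1)\ge e^{a_i}S(t)$ on $[0,P_M-i-1]$, and (8) gives it for $i+1$.

The sequence $(a_i)$ is increasing, and a finite limit $a$ must satisfy $R=e^a/a$. There are two cases.

- *Case $s\ge1$.* On $(0,1/s]$ we have $e^a/a\ge\Psi(s)>R$, so $a_i>1/s$ for some $i$. Once $P_M\ge i+1$, we get $S(1)\ge se^{1/s}>r$. This contradicts (8).
- *Case $s=0$.* Here $e^a/a\ge e>R$ for all $a>0$, so $a_i\to\infty$. Choose $i$ with $e^{a_i/2}>2R$. Once $P_M\ge i+2$, we get $S(\frac32)\ge e^{a_i/2}S(1)>2R\,S(1)$, since $S(1)\ge1$. This contradicts (9).

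In both cases $i$ depends only on $s$ and $R$, so the contradiction holds for all large $M$. ∎
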